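# Counting the SISO Primitives in a Linear Dynamical System

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-input, single-output linear dynamical systems (SISO LDS) have been proposed as the primitive from which larger recurrent models are assembled. We ask how many are needed to assemble an LDS with $d$ inputs, $p$ outputs and $n\ge d+p$ states, when feedforward linear wiring is free. Let $\kappa=\sqrt{2n(d+p)}$. Our first result is a construction: every such LDS with distinct eigenvalues is exactly a network of $\kappa+O(d+p)$ SISO LDS, with $n+O(\kappa)$ states in total. Our second result is a lower bound. When $\kappa=o(\min\{n,dp\})$, almost every stable LDS needs $(1-o(1))\kappa$ SISO LDS, however many states they have. A plain sum needs $\Omega(\min\{n,dp\})$ of them. Finally, at bounded depth, there are stable LDS on which $o(\min\{\kappa,dp\})$ SISO LDS predict asymptotically no better than the constant zero.

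## 1. Introduction

Kaul (2019) advocated SISO LDS as a building block for RNNs, on two grounds. They can be run in parallel across time, and an average of $k$ of them, fed random projections of the input, approximates a multiple-input, single-output (MISO) LDS. Architectures such as S4 (Gu et al., 2022) are built in a similar spirit: banks of SISO LDS alternate with maps that mix the channels. It is natural to ask how economical this building block can be.

The known constructions use many copies of it, or many states. The random average uses $kn$ states, and its relative mean squared error on white noise is of order $d/k$. Filtering each input-output pair separately is exact, but takes $dp$ SISO LDS. Diagonalizing over $\mathbb C$, as in S5 (Smith et al., 2023), takes $n$. Factorizations into degree-one sections (Zuidwijk, 1997) also have at least $n$ factors. The later reductions of Kaul (2020) use a stronger primitive, with vector outputs.

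Existing results on expressive power do not say whether these counts can be beaten. Ghodsi (2025) counts the heads needed to represent an LDS in one layer. Bao et al. (2025) show that depth and width are essentially interchangeable for scalar sequences, when each channel has one state and the weights are unconstrained. We find that depth gives a polynomial saving once a channel may have many states.

### 1.1. Our Contributions

A *network* consists of SISO LDS, called *gates*, connected without cycles by constant linear maps. A *sum* is a network of depth one. Section 2 gives the formal definitions. Coefficients lie in $\mathbb F=\mathbb R$ or $\mathbb C$. Throughout, we write

$$\nu=d+p,\qquad \kappa=\sqrt{2n\nu},\qquad\text{and assume } n\ge\nu .$$

**Proposition 1.** *Let $(A,B,C,D)$ be an $n$-state LDS, where $A$ has distinct eigenvalues.*

*(a) It is computed exactly by a network with $k\le\kappa+3\nu+1$ gates and at most $n+2k$ states.*

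*(b) For each integer $h\ge1$, it is computed exactly by a network of depth at most $2h+3$ with at most $(1+2/h)\kappa+3\nu+1$ gates.*

*(c) If the eigenvalues lie in $\mathbb F$, then for almost every $(B,C)$ it is computed exactly by at most $\lceil\kappa\rceil$ gates with $n$ states in total.*

*Each gate is reachable, has distinct eigenvalues, and is stable if $A$ is.*

Stable LDS with repeated eigenvalues are limits of those covered above, so the networks in (a) and (b) approximate them arbitrarily well. The next result shows that, for a typical system, there is little room to do better.

**Proposition 2.** *Almost every stable $n$-state LDS has the following property. If it is computed, or approximated arbitrarily well in mean square, by networks with at most $k$ gates and at most $N\le\infty$ states, then*

$$k>\kappa\Big(1-\frac{\kappa}{2n}-\frac{\kappa}{2dp}\Big),\qquad k\ge\frac{\min\{\kappa,dp\}}{9},\qquad N>\frac{\kappa^2-(k+\nu)^2}{4}. \tag{1}$$

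*If the networks are sums, then $k>(n-\nu/2)\big/\big(1+n/(dp)\big)\ge\min\{n,dp\}/4$.*

So the number of gates needed by almost every stable LDS is $\Theta(\min\{\kappa,dp\})$. It is $(1+o(1))\kappa$ whenever $\kappa=o(\min\{n,dp\})$. For $d=p$ and $d\ll n\ll d^3$, the answer is $(2+o(1))\sqrt{nd}$. At $n=d^2$, for instance, a sum needs order $d^2$ gates, while a network needs about $2d^{3/2}$.

In Kaul's setting, $p=1$, the two propositions locate a threshold. Let $1\ll d\ll n$, and fix $0<\delta<1$. With at most $(1-\delta)\sqrt{2nd}$ gates, almost every stable MISO LDS needs at least $(\delta/2-o(1))nd$ states. Up to a constant, this is no better than filtering each input separately. With $(1+o(1))\sqrt{2nd}$ gates, it needs only $(1+o(1))n$ states.

The last result shows that tolerating a large error does not help much in the worst case. Here $\|\cdot\|^2$ is the mean squared output on white noise.

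**Proposition 3.** *Consider either of the following classes of networks with at most $k$ gates, where $k\ge1$.*

*(a) Depth at most $L$, any number of states. Put $\rho=\frac{k^2}{\kappa^2}+\frac kn+\frac{k}{dp}$ and $\Delta=2L+1$.*

*(b) Any depth, at most $N$ states. Put $\rho=\frac{k^2+4N}{\kappa^2}+\frac kn$ and $\Delta=4n^2$.*

*If $\rho\le1/8$, there is a real, stable, nonzero LDS $G$ with at most $n$ states such that every network $\hat G$ in the class satisfies*

$$\|G-\hat G\|^2\ \ge\ \Big(1-8\sqrt{\rho\ln(6\Delta/\rho)}\Big)\,\|G\|^2 .$$

The relative error thus tends to one if $k=o(\min\{\kappa,dp\})$ and the depth is bounded. At any depth, it tends to one if $k=o(\min\{\kappa,dp\}/\log n)$. It also does so if $k=o(\kappa/\log n)$ and $N=o(n\nu/\log n)$. None of the lower bounds restricts the size of the weights.

## 2. Networks of Linear Dynamical Systems

An LDS with inputs $x_t\in\mathbb F^d$, outputs $y_t\in\mathbb F^p$ and states $s_t\in\mathbb F^n$ evolves from $s_0=0$ by

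$$s_{t+1}=As_t+Bx_t,\qquad y_t=Cs_t+Dx_t .$$

It is *stable* if the eigenvalues of $A$ lie in the open unit disc, and *strictly causal* if $D=0$. "Almost every" refers to Lebesgue measure on the matrix entries.

### 2.1. Transfer Functions

We identify an LDS with its transfer function

$$G(z)=D+C(zI-A)^{-1}B=\sum_{t\ge0}G_tz^{-t}.$$

Put $\|G\|^2=\sum_t\|G_t\|_F^2$. This is the limit of $\mathbf E\|y_t\|^2$ on independent standard normal inputs. When it is finite, it equals the mean of $\|G(z)\|_F^2$ over the unit circle. Convergence in this norm implies convergence at every $|z|>1$ and at $z=\infty$.

If the eigenvalues $\lambda$ of $A$ are distinct, diagonalization gives the modal form

$$G(z)=D+\sum_\lambda\frac{c_\lambda b_\lambda}{z-\lambda},\qquad c_\lambda\in\mathbb C^{p\times1},\quad b_\lambda\in\mathbb C^{1\times d}. \tag{2}$$

For a real LDS, we choose $b_{\bar\lambda}=\overline{b_\lambda}$ and $c_{\bar\lambda}=\overline{c_\lambda}$.

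### 2.2. Networks

**Definition 1** (Network)**.** *A network has $k$ SISO LDS as gates. Their inputs $u_t\in\mathbb F^k$ and outputs $o_t\in\mathbb F^k$ are wired by*

$$u_t=Ux_t+Wo_t,\qquad \hat y_t=Vo_t+Ex_t,$$

*where $W$ is strictly lower triangular. Its number of states is the total over all gates. Its depth is the largest number of gates on a directed path in the graph of $W$. It is a sum if $W=0$.*

The $D$ term of a gate can be absorbed into the wiring without increasing the depth. In the lower bounds, we therefore take the gates to be strictly causal. Let $g_i$ be their transfer functions, and let $\Gamma=\mathrm{diag}(g_1,\dots,g_k)$. A network of depth at most $L$ has transfer function

$$\hat G(z)=E+\sum_{l=0}^{L-1}V\big(\Gamma(z)W\big)^l\,\Gamma(z)\,U . \tag{3}$$

We may always take $L=k$. The matrices $U,V,W$ contain $\binom k2+k\nu$ *weights*. A strictly causal gate with $n_i$ states has a monic denominator of degree $n_i$ and a numerator of smaller degree, so it is described by $2n_i$ coefficients.

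## 3. Bounding the Number of SISO LDS from Below

We begin with the lower bounds, since they explain where $\kappa$ comes from. An LDS has about $n\nu$ degrees of freedom, and a network has about $k^2/2$ weights. Paterson & Stockmeyer (1973) made a similar count for polynomial evaluation. Here the count is not immediate, because one gate can hold arbitrarily many parameters. We get around this by observing the network at only $m$ frequencies, where each gate contributes only $m$ numbers.

### 3.1. Test Frequencies

We first need the values of the target at these frequencies to be unconstrained. The proof uses the Loewner realization of Mayo & Antoulas (2007).

**Lemma 1.** *Let $m=\lfloor n/d\rfloor+\lfloor n/p\rfloor$. There are points $z_1,\dots,z_m$ outside the closed unit disc such that the tuples $(G(z_1),\dots,G(z_m))$, for complex, stable, strictly causal $n$-state LDS, contain a nonempty open subset of $\mathbb C^{mdp}$.*

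*Proof.* Take distinct points outside the closed unit disc. Pair each in turn with the $d$ coordinate column vectors, stopping after $n$ pairs $(\beta_j,r_j)$. Using other such points and the $p$ coordinate row vectors, likewise form $n$ pairs $(\alpha_i,\ell_i)$. Exactly $m$ points are paired with a full set of coordinate vectors; these are $z_1,\dots,z_m$. It suffices to show that the data

$$f_j=G(\beta_j)r_j,\qquad h_i=\ell_iG(\alpha_i)\qquad(1\le i,j\le n)$$

can be prescribed freely near some base point.

Let $A_0=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$ be stable with distinct entries. Let $B_0$ have rows $r_i^T$, and let $C_0$ have columns $\ell_j^T$. Let $X$ have columns $(\beta_jI-A_0)^{-1}B_0r_j$, so that $X_{ij}=r_i^Tr_j/(\beta_j-\lambda_i)$. After grouping indices by coordinate vector, $X$ is block diagonal with nonsingular Cauchy blocks. Hence $X$ is invertible. So is the matrix $Y$ with rows $\ell_iC_0(\alpha_iI-A_0)^{-1}$.

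For arbitrary data, define

$$K_{ij}=\frac{h_ir_j-\ell_if_j}{\beta_j-\alpha_i}.$$

At the data of $(A_0,B_0,C_0)$, the resolvent identity gives $K=YX$. Thus $K$ is invertible nearby, and we may set

$$C=[f_1\cdots f_n],\qquad B=K^{-1}\begin{bmatrix}h_1\\ \vdots\\ h_n\end{bmatrix},\qquad A=\mathrm{diag}(\beta)-B[r_1\cdots r_n].$$

At the base point, $B=X^{-1}B_0$. Since $X\,\mathrm{diag}(\beta)-A_0X=B_0[r_1\cdots r_n]$, we also have $A=X^{-1}A_0X$ there. So $A$ is stable nearby.

Let $K_i$ be the $i$th row of $K$. The definitions give

$$(\beta_jI-A)e_j=Br_j,\qquad K_i(\alpha_iI-A)=\ell_iC .$$

Therefore $G(\beta_j)r_j=Ce_j=f_j$ and $\ell_iG(\alpha_i)=K_iB=h_i$. □

### 3.2. Almost Every System

*Proof of Proposition 2.* We show that, outside a null set of targets,

$$\binom k2+k\nu+\min\{km,\,2N\}\ \ge\ mdp, \tag{4}$$

and that the term $\binom k2$ can be deleted for sums. For a transfer function $G$, write $\mathrm{ev}(G)=(G(z_j)-G(\infty))_{j\le m}\in\mathbb C^{mdp}$.

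Suppose (4) fails for some $k$ and $N$. By (3), $\mathrm{ev}(\hat G)$ is a polynomial function of the weights and the $km$ values $g_i(z_j)$. For each of the finitely many allocations of at most $N<\infty$ states to the gates, it is also a rational function of the weights and at most $2N$ gate coefficients. One of these two descriptions has fewer than $mdp$ variables, so its $mdp$ components are algebraically dependent. Taking a product over allocations if necessary, we get a nonzero polynomial $\Phi$ with

$$\Phi(\mathrm{ev}(\hat G))=0$$

for every network in the class whose gate denominators are nonzero at the $z_j$. The identity extends to every network in the class with $\|\hat G\|<\infty$: replace each $g_i(z)$ by $g_i(z+\eta)$ and let $\eta\to0$. It then extends to mean-square limits of such networks.

By Lemma 1, $\Phi(\mathrm{ev}(G))$ is a nonzero rational function of $(A,B,C)$. Its zero set is null, over $\mathbb R$ as well as over $\mathbb C$. A countable union over $k$ and $N$ proves (4). For sums, the same argument applies with $W=0$.

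It remains to simplify. Since $m>n/d+n/p-2$ and $4dp\le\nu^2$, we have $2mdp>\kappa^2-\nu^2$. So (4) gives

$$(k+\nu)^2+\min\{2km,\,4N\}>\kappa^2 .$$

This contains the bound on $N$. It also implies $k+\nu+m>\kappa$, which gives the first bound in (1) because $\nu=\kappa^2/(2n)$ and $m\le\kappa^2/(2dp)$.

Next, $n\ge\nu$ implies $mdp\ge n\nu/2$. One of $k^2/2$, $k\nu$ and $km$ is at least $mdp/3$. Hence $k\ge\min\{\kappa/\sqrt6,\ n/6,\ dp/3\}$. As $n\ge\kappa/\sqrt2$, this gives the second bound in (1).

For sums, $2k(\nu+m)>2n\nu-\nu^2$. Substituting $m\le n\nu/(dp)$ finishes the proof. □

### 3.3. Large Errors

To handle large errors, we replace dimension by a count of sign patterns, following Warren (1968). We use two standard facts.

- A list of $M$ real polynomials of degree at most $\Delta$ in $Q\le M$ variables takes at most $(8e\Delta M/Q)^Q$ sign patterns in $\{-1,0,1\}^M$ (Warren, 1968; in this form, Goldberg & Jerrum, 1995).
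- If $H$ is uniform on $\{\pm1\}^M$ and $\mathcal T\subseteq\{-1,0,1\}^M$, then $\mathbf E\max_{\sigma\in\mathcal T}\langle H,\sigma\rangle\le\sqrt{2M\ln|\mathcal T|}$ (Massart, 2000).

*Proof of Proposition 3.* Let $T=\lfloor n/\min\{d,p\}\rfloor$ and $M=Tdp$. Then $M\ge n\nu/4=\kappa^2/8$. For sign matrices $H_1,\dots,H_T\in\{\pm1\}^{p\times d}$, put

$$G_H(z)=\sum_{t=1}^TH_tz^{-t}.$$

Delay lines on the inputs, or on the outputs, realize $G_H$ stably with at most $n$ states. Also $\|G_H\|^2=M$.

For each $H$, choose any network $\hat G_H$ in the class with finite error. It suffices to bound the average error over uniform $H$. We may assume $E=0$, since setting $E$ to zero does not increase the error.

Fix an angle $\theta$, avoiding the finitely many for which a chosen gate has a vanishing denominator at one of the points $\zeta_j=e^{\mathrm i(\theta+2\pi j/T)}$, $1\le j\le T$. Define

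$$\hat H_t=\frac1T\sum_{j=1}^T\zeta_j^t\,\hat G_H(\zeta_j)\qquad(1\le t\le T).$$

The same formula applied to $G_H$ returns $H_t$. By the discrete Parseval identity,

$$\frac1T\sum_j\|G_H(\zeta_j)-\hat G_H(\zeta_j)\|_F^2=\sum_t\|H_t-\hat H_t\|_F^2 . \tag{5}$$

For $a=\pm1$ and real $y$, clipping $y$ to $[-1,1]$ shows that

$$(a-y)^2\ \ge\ 1-a\int_{-1}^1\mathrm{sign}(y-\tau)\,d\tau .$$

Let $\mathcal T_\theta$ be the set of entrywise sign patterns of $\mathrm{Re}\,\hat H-\tau$. Here $\tau$ ranges over $\mathbb R$, and $\hat H$ ranges over the arrays produced by all networks in the class whose gate denominators are nonzero at the $\zeta_j$. This set does not depend on $H$, and (5) is at least

$$M-2\max_{\sigma\in\mathcal T_\theta}\langle H,\sigma\rangle . \tag{6}$$

We now count the patterns. The weights, even if complex, and $\tau$ account for at most $k^2+2k\nu$ real variables.

In case (a), add the real and imaginary parts of the values $g_i(\zeta_j)$, and put $Q=k^2+2k\nu+2kT$. By (3), the entries of $\mathrm{Re}\,\hat H-\tau$ are polynomials of degree at most $2L+1$.

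In case (b), fix the allocation of states, add the gate coefficients, and put $Q=k^2+2k\nu+4N$. There are at most $\binom{N+k}{k}\le2^Q$ allocations. Multiply $\mathrm{Re}\,\hat H-\tau$ by the product of the squared moduli of all $k$ denominators at all $T$ points. This preserves signs. Each monomial in (3) contains each gate at most once, so the result is polynomial. Its degree is at most $2kT+k+1\le4n^2$, since $\rho\le1/8$ forces $k\le n$.

In both cases, $Q/M\le8\rho\le1$ and $|\mathcal T_\theta|\le(16e\Delta M/Q)^Q$. The function $x\ln(16e\Delta/x)$ increases on $(0,1]$, so

$$\ln|\mathcal T_\theta|\le8\rho M\ln(6\Delta/\rho).$$

The average of (6) over $H$ is therefore at least $M\big(1-8\sqrt{\rho\ln(6\Delta/\rho)}\big)$. Finally, the average of the left side of (5) over $\theta$ is $\|G_H-\hat G_H\|^2$. □

## 4. Building an LDS from Few SISO LDS

We first recall a classical square-root technique and explain why it does not suffice. We then give a construction which puts almost all of the $k^2/2$ weights to use.

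### 4.1. Baby Steps and Giant Steps

Paterson & Stockmeyer (1973) evaluate a polynomial by computing a few small powers once and reusing them in every block of coefficients. For a matrix polynomial of degree $T$ in $z^{-1}$, their method uses about $sd$ short delays and $Tp/s$ long ones. With the best block length $s$, this is about $2\sqrt{Tdp}$ gates.

This works well for square systems with a short impulse response. However, putting a general $n$-state LDS over a common denominator gives $T=n$. The count $2\sqrt{ndp}$ is then worse than the trivial $\min\{n,dp\}$.

### 4.2. The Obstacle

We would rather put many modes of (2) into one gate. The obstacle is that each mode needs its own input direction $b_\lambda$ and output direction $c_\lambda$, whereas a gate has only one of each.

The remedy is to let these directions depend on frequency. Suppose a gate $g$ reads the filtered input $w(z)x$, and its output reaches $y$ through a filter $v(z)$. At a simple pole $\lambda$ of $g$ where $v$ and $w$ are regular, the residue of $vgw$ is proportional to $v(\lambda)w(\lambda)$. So one gate can serve many modes, provided $v$ and $w$ solve interpolation problems.

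Building $v$ and $w$ from dedicated gates would lose a constant factor. Instead, the gates that carry modes will also supply the filters for later gates. We must show that they are rich enough for interpolation, and that reusing them does not damage the modes they carry.

### 4.3. Explicit Construction

Fix integers $s,R\ge1$. A *schedule* consists of the following pairwise disjoint finite subsets of $\mathbb C$.

- There are two *base sets* $\Omega,\Omega'$, each with $s-1$ points.
- Each stage $r<R$ has $sd$ *left groups* and $sp$ *right groups*. Each has exactly $rs$ points, of which $s$ are marked *free*.
- Stage $R$ has at most $sd$ left groups and at most $sp$ right groups, each with at most $Rs$ points.

Each point $\lambda$ of a left group carries a row vector $b_\lambda\in\mathbb C^{1\times d}$. Each point of a right group carries a column vector $c_\lambda\in\mathbb C^{p\times1}$. Each group $I$ receives one gate,

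$$g_I(z)=\frac{a_I(z)}{\prod_{\lambda\in I}(z-\lambda)},\qquad \deg a_I\le|I| . \tag{7}$$

We define complex spaces $\mathcal S_r$ of row-valued functions and $\mathcal P_r$ of column-valued functions. To begin,

$$\mathcal S_1=\mathrm{span}\Big\{e_i^T,\ \frac{e_i^T}{z-\mu}: i\le d,\ \mu\in\Omega\Big\},\qquad \mathcal P_1=\mathrm{span}\Big\{e_i,\ \frac{e_i}{z-\mu}: i\le p,\ \mu\in\Omega'\Big\}.$$

For each left group $I$ and right group $J$ of stage $r$, choose

$$w_I\in\mathcal S_r\ \text{ with } w_I(\lambda)=b_\lambda\ \ (\lambda\in I),\qquad v_J\in\mathcal P_r\ \text{ with } v_J(\lambda)=c_\lambda\ \ (\lambda\in J). \tag{8}$$

Then set

$$\mathcal S_{r+1}=\mathcal S_r+\mathrm{span}_I\{g_Iw_I\},\qquad \mathcal P_{r+1}=\mathcal P_r+\mathrm{span}_J\{v_Jg_J\}.$$

Functions in $\mathcal S_r$ and $\mathcal P_r$ have no poles in the groups of stages $r,\dots,R$. We say that either space *interpolates* if its members take arbitrary prescribed values on every set of at most $rs$ points from those groups. In that case, (8) is solvable.

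**Lemma 2.** *Fix the vectors at the points that are not free. For almost every choice over $\mathbb F$ of the numerators $a_I$ and the vectors at the free points, all of $\mathcal S_1,\dots,\mathcal S_R$ and $\mathcal P_1,\dots,\mathcal P_R$ interpolate, and each $g_I$ has a nonzero residue at every point of $I$.*

*Proof.* Draw these parameters independently from Gaussian distributions. Almost surely $a_I$ has no root in $I$, which gives the claim about residues. By symmetry, it suffices to treat the spaces $\mathcal S_r$.

The entries of a function in $\mathcal S_1$ are arbitrary polynomials of degree less than $s$, divided by $\prod_{\mu\in\Omega}(z-\mu)$. So $\mathcal S_1$ interpolates.

Now let $r<R$. Condition on the stages before $r$, and suppose $\mathcal S_r$ interpolates. By construction, $\dim\mathcal S_r\le rsd$. Evaluation on a left group $I$ of stage $r$ is therefore a bijection. Thus $w_I$ is unique, and it is an affine function of the free vectors of $I$. As these range over all complex values, $w_I$ ranges over a translate of

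$$\mathcal S_I^0=\{w\in\mathcal S_r:\ w\text{ vanishes at the }(r-1)s\text{ non-free points of }I\}.$$

Fix a set $Z$ of at most $(r+1)s$ points from later stages. The image of $\mathcal S_r$ under evaluation on $Z$ has codimension at most $sd$. Adjoin the $sd$ functions $g_Iw_I$ one at a time. We show that each almost surely enlarges the image, unless the image is already everything.

Let $\phi$ be a nonzero linear functional on $(\mathbb C^{1\times d})^Z$ that vanishes on the current image. There are $\zeta\in Z$ and a row vector $b$ such that $\phi$ is nonzero on the array equal to $b$ at $\zeta$ and zero elsewhere. Partition $Z\setminus\{\zeta\}$ into $Z_1$ and $Z_2$, with $|Z_1|\le s-1$ and $|Z_2|\le rs$.

There is a $w\in\mathcal S_I^0$ that vanishes on $Z_1$ and has $w(\zeta)=b$, because this prescribes values at no more than $rs$ points. The function

$$g(z)=\frac{\prod_{\zeta'\in Z_2}(z-\zeta')}{\prod_{\lambda\in I}(z-\lambda)}$$

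has the form (7). On $Z$, the product $gw$ is a nonzero multiple of the array above, so $\phi(gw)\ne0$.

It follows that $\phi(g_Iw_I)$ is a nonzero polynomial in the coefficients of $a_I$ and the free vectors of $I$. Indeed, $\phi(gw)$ is a difference of two of its values. These parameters are independent of the current image, so $\phi(g_Iw_I)\neq0$ almost surely. There are finitely many sets $Z$, so $\mathcal S_{r+1}$ almost surely interpolates. □

So far, each left gate has an input filter and each right gate has an output filter. We choose the missing filters in the reverse order of the stages.

For $0\le r\le R$, let $\mathcal E_r$ be the linear space of $p\times d$ rational matrices with these properties:

1. They are bounded at infinity.
2. Their poles are simple, and lie in the base sets or in groups of stages at most $r$.
3. The residue at a point $\lambda$ of a left group is some column times $b_\lambda$. At a point of a right group, it is $c_\lambda$ times some row.

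**Lemma 3.** *Suppose the conclusions of Lemma 2 hold. Then every $F\in\mathcal E_R$ can be written as*

$$F=F_0+\sum_{\text{all groups }I}v_I\,g_I\,w_I . \tag{9}$$

*Here $v_I\in\mathcal P_r$ and $w_I\in\mathcal S_r$ for a group of stage $r$, the filters chosen in (8) are unchanged, and $F_0$ is a sum of products $vw$ with $v\in\mathcal P_1$ and $w\in\mathcal S_1$.*

*Proof.* Every $w\in\mathcal S_r$ is bounded at infinity and has only simple poles, located in $\Omega$ or in left groups of stages before $r$. Its residue at a point $\lambda$ of such a group is a multiple of $b_\lambda$. This follows by induction, since $g_I$ and $w_I$ have disjoint poles and $w_I(\lambda)=b_\lambda$ on $I$. The symmetric statement holds for $\mathcal P_r$.

Let $I$ be any group of stage $r$, and take $v\in\mathcal P_r$ and $w\in\mathcal S_r$. The three factors of $vg_Iw$ have pairwise disjoint poles. Away from $I$, the product therefore meets all the conditions defining $\mathcal E_{r-1}$. At $\lambda\in I$, its residue is $\gamma_\lambda v(\lambda)w(\lambda)$, where $\gamma_\lambda\ne0$ is the residue of $g_I$.

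Now let $F\in\mathcal E_r$. On a left group $I$ of stage $r$, write its residues as $c'_\lambda b_\lambda$. Interpolate $v_I\in\mathcal P_r$ with $v_I(\lambda)=c'_\lambda/\gamma_\lambda$. On a right group $J$, write them as $c_\lambda b'_\lambda$, and interpolate $w_J\in\mathcal S_r$ with $w_J(\lambda)=b'_\lambda/\gamma_\lambda$. Subtracting the resulting terms of (9) removes all poles of stage $r$ and leaves a member of $\mathcal E_{r-1}$.

Repeat this for $r=R,\dots,1$. The remainder is a constant matrix plus simple fractions with poles in $\Omega\cup\Omega'$. It is a sum of products from $\mathcal P_1$ and $\mathcal S_1$, since both spaces contain the constants. □

**Lemma 4.** *Expression (9) is computed by a network of depth at most $2R+1$, with one gate $g_I$ for each group and $(s-1)\nu$ further one-state gates.*

*Proof.* For each $\mu\in\Omega$, apply a gate $1/(z-\mu)$ to each input coordinate. For each $\mu\in\Omega'$, let such a gate feed each output coordinate. These are the left and right base gates.

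Call the input coordinates and the outputs of all left gates *signals*. Call the output coordinates and the inputs of all right gates *ports*. The spanning functions of the spaces $\mathcal S_r$ correspond to signals, and those of the spaces $\mathcal P_r$ correspond to ports.

Feed each gate $g_I$ the combination of signals given by the coefficients of $w_I$. Add its output into the ports, using the coefficients of $v_I$. Implement $F_0$ by direct wires from the signals of $\mathcal S_1$ to the ports of $\mathcal P_1$.

A left gate receives nothing else, so by induction its output is $g_Iw_Ix$. Likewise, anything added into the port of a right gate $J$ reaches the network output multiplied by $v_Jg_J$. Superposition gives (9).

All wires go forward in this order of layers: left base gates; left stages $1,\dots,R-1$; stage $R$; right stages $R-1,\dots,1$; right base gates. There are $2R+1$ layers. □

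*Proof of Proposition 1.* For (a) and (b), let $s$ be even. Choose all base points and free points to be distinct numbers in $(-1,1)$ that are not eigenvalues of $A$. Give every group $s$ such points. The groups of stage 1 contain nothing else. Fill the groups of each later stage $r$ with $(r-1)s$ eigenvalues apiece, one group after another, and stop when the eigenvalues run out.

Each eigenvalue carries the appropriate vector from (2). The residues of $G$ at all the added points are zero, so $G\in\mathcal E_R$ for any choice of free vectors. Lemmas 2–4 give a network computing $G$.

The $j$th group after stage 1 has room for $s\lceil j/(s\nu)\rceil\ge j/\nu$ eigenvalues. Since

$$\sum_{j\le\lceil\kappa\rceil}\frac j\nu\ >\ \frac{\kappa^2}{2\nu}=n, \tag{10}$$

at most $\lceil\kappa\rceil$ such groups are used. Consequently

$$k\le\lceil\kappa\rceil+(2s-1)\nu,\qquad N\le n+sk,\qquad R\le1+\lceil\kappa/(s\nu)\rceil .$$

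Taking $s=2$ gives (a). Taking $s$ to be the least even integer with $s\ge\kappa/(h\nu)$ gives (b).

When $\mathbb F=\mathbb R$, we must check that the network is real. List the eigenvalues with the conjugate pairs first. Every group has even capacity, so it is closed under conjugation, and its gate is real. Inductively, each interpolation problem in (8) and Lemma 3 has real spanning functions and conjugate-symmetric data. Replacing the coefficients of a solution by their real parts gives another solution. The remainder $F_0$ is then real too.

For (c), take $s=1$, so there are no base gates. Fill each group of stage $r$ with $r$ eigenvalues, until they run out, and declare one point in each group free. By (10), at most $\lceil\kappa\rceil$ groups are used, and their gates have $n$ states in total. Diagonalizing $A$ over $\mathbb F$ makes $(B,C)\mapsto(b_\lambda,c_\lambda)_\lambda$ a linear bijection. By Fubini's theorem, the conclusions of Lemma 2 can be met for almost every $(B,C)$. Lemmas 3 and 4 then apply.

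In all cases, the poles of a gate are distinct, and each is an eigenvalue of $A$ or a point of $(-1,1)$. A minimal realization of the gate has the stated properties. □

The construction is summarized below.

**Parameters:** A modal form (2), a schedule, and random numerators and auxiliary vectors.

**Algorithm:** For $r=1,\dots,R$, solve the linear systems (8). For $r=R,\dots,1$, solve the linear systems in Lemma 3 and subtract the terms of that stage. Read off $F_0$ by partial fractions, and wire the gates as in Lemma 4.

**Execution:** Diagonalize each gate and run it in parallel across time with the algorithm of Martin & Cundy (2018). The wiring costs $O(n\nu)$ operations per time step, the same order as applying $B$ and $C$. The saving over the modal form is in the number of SISO channels.

## 5. Future Work

Our construction is exact, but we have not bounded its weights. Interpolation at nearby eigenvalues can be ill conditioned, and we do not know whether $O(\kappa)$ gates suffice with moderate weights. We also leave open the exact treatment of repeated eigenvalues, and the best constant at each fixed depth. For large errors, Proposition 3 loses a logarithm at unbounded depth; it is unclear whether very deep networks can exploit this gap. Finally, our lower bounds concern linear wiring. Whether pointwise nonlinearities can further reduce the number of SISO LDS remains open.
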